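# Of Moments and Oracles: Near-Optimal Rates for Imitation Games with Any Discriminator Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Swamy et al. (2021) showed that the reward, off-$Q$ and on-$Q$ imitation games can be solved with polynomially many entropy-regularized best responses. We determine the polynomial. Let $T$ be the horizon and $L=T\ln|\mathcal A|$. After $N$ best responses, standard play has error of the order of the discriminator's average regret, and Nesterov acceleration multiplies this by $\sqrt{L/N}$. We multiply it by $\tilde O(L/N)$. A discriminator class with average regret $N^{-1/p}$ is therefore matched to accuracy $\delta$ with $\tilde O((L/\delta)^{p/(p+1)})$ best responses. *Every* bounded class is matched with $\tilde O(L/\delta)$, even if it has no useful regret bound. The dynamics may be stochastic and unknown, since the algorithm uses only first and second moments estimated from rollouts. A lower bound for randomized dual algorithms shows that these rates are optimal in both $\delta$ and $T$, up to logarithmic factors.

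## 1. Introduction

Moment matching asks for a policy that no function in a class $\mathcal F$ can distinguish from the expert. Swamy et al. (2021) organized such problems into three zero-sum games. Their Theorem 1 states that, given no-regret and best-response oracles, a $\delta$-approximate equilibrium strategy can be found in $\mathrm{poly}(1/\delta,T,\ln|\mathcal S|,\ln|\mathcal A|)$ outer iterations.

In the dual version of that theorem, each iteration solves a maximum entropy reinforcement learning problem, so the degree of the polynomial matters. Their proof runs the no-regret algorithm to an accuracy of order $\delta^3/T$. Averaging the iterates does better, and acceleration does better again (Table 1). We show that none of these rates is optimal for small $\delta$.

| Method | Regret $\sqrt N$ | Regret $N^{1-1/p}$ | Any class |
|---|---|---|---|
| Dual proof of Swamy et al. | $T^2/\delta^6$ | $(T/\delta^3)^p$ | none |
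| Averaged no-regret play | $1/\delta^2$ | $1/\delta^p$ | $L/\delta^2$ |
| Smoothing and acceleration | $\sqrt L/\delta$ | $(L/\delta^2)^{p/(p+2)}$ | $L/\delta^2$ |
| **Our upper and lower bounds** | $(L/\delta)^{2/3}$ | $(L/\delta)^{p/(p+1)}$ | $L/\delta$ |

*Table 1. Best responses needed for accuracy $\delta$, omitting logarithms and class constants. The regret columns assume $\delta\le L^{-1/p}$. For larger $\delta$, averaged play is near-optimal.*

Our starting point is that rollouts reveal the *second* moments of the discriminators as well as their means. A moment gap that is large relative to its second moment permits a long descent step. If there is no such gap, the discriminator's feedback is small in an $L^2$ norm that depends on the current policy. We arrange for all these norms to be dominated by *one growing measure of total mass $\tilde O(L)$*, and we design a discriminator that exploits this.

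We make three contributions.

**1. We give a faster algorithm for all three games and all discriminator classes.** Theorem 1 covers kernel classes, convex hulls of finite classes, Lipschitz discriminators and total variation with a single bound.

**2. We construct a cutting-plane discriminator for a growing geometry.** Lemma 4 turns any strongly convex regularizer into a mistake bound against feedback whose $L^2$ geometry is revealed online.

**3. We prove a matching lower bound.** Theorem 2 applies to randomized dual algorithms that observe entire rollouts.

## 2. Related Work

**Imitation Learning.** Abbeel and Ng (2004) and Syed and Schapire (2007) match linear features with $\tilde O(\delta^{-2})$ planning calls. Zahavy et al. (2020) obtain linear convergence with constants that depend on the geometry of the feature polytope. Entropy-regularized best responses come from Ziebart et al. (2010). The best general rates we know for this oracle follow by applying smoothing (Nesterov, 2005) and acceleration with a uniformly convex regularizer (d'Aspremont et al., 2018). These form the third row of Table 1.

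**Rates Beyond Acceleration.** The exponents in our bounds have appeared for other oracles. Carmon et al. (2020) obtain $2/3$ with an oracle that minimizes the objective over a Euclidean ball. Adil et al. (2024) and Contreras et al. (2024) obtain $p/(p+1)$ for $\ell_p$ balls. Such oracles are typically implemented with Hessians. Here the Hessian involves advantage functions under unknown dynamics, and we never estimate it.

Karmarkar et al. (2026) solve simplex–simplex and ball–simplex matrix games with $\tilde O(\delta^{-2/3})$ matrix-vector products. Kornowski and Shamir (2024) and Wu and Fang (2026) give matching lower bounds. That algorithm multiplies the payoff matrix by arbitrary vectors on both sides, which a best-response oracle does not offer. Our result needs only best responses and rollouts, holds for general $\mathcal F$, and identifies the dependence on the horizon.

**Mathematical Tools.** We couple a descent step to an online learner through a low-dimensional search, following Nemirovski (1982) and Allen-Zhu and Orecchia (2017). We borrow from Karmarkar et al. (2026) the idea of controlling movement relative to several earlier iterates. Our discriminator's potential is a regularized Wills functional (see Mourtada, 2023), related to the Steiner potentials of Liu et al. (2021). The lower bound adapts chain constructions with hidden random directions (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016).

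## 3. Imitation Games and Their Oracles

### 3.1 Problem Definition

Consider a finite MDP with horizon $T$, at least two actions, and a Markov expert $\pi_E$. Write $\mathcal X=\mathcal S\times\mathcal A$. The class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is convex, compact and closed under negation. As in Swamy et al. (2021), the policy class is complete and includes mixtures. For a measure $\mu$ on $\mathcal X$, write $\mu(f)=\sum_x\mu(x)f(x)$, and let $|\mu|$ be its mass.

Each of the three payoffs has the form
$$U(\pi,f)=d^+_\pi(f)-d^-_\pi(f),$$
where $d^\pm_\pi$ are the following laws of a state-action pair at a uniformly random time.

| Game | $d^+_\pi$ (state, action) | $d^-_\pi$ (state, action) | $L$ |
|---|---|---|---|
| Reward, $U_1$ | learner, learner | expert, expert | $T\ln\lvert\mathcal A\rvert$ |
| Off-$Q$, $U_2$ | expert, learner | expert, expert | $\ln\lvert\mathcal A\rvert$ |
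| On-$Q$, $U_3$ | learner, learner | learner, expert | $T\ln\lvert\mathcal A\rvert$ |

In each game $U(\pi_E,\cdot)=0$. A policy $\hat\pi$ is a **$\delta$-approximate equilibrium strategy** if $\max_{f\in\mathcal F}U(\hat\pi,f)\le\delta$.

An *episode* is a learner trajectory in the reward and on-$Q$ games. The off-$Q$ game is a one-step problem, whose episode consists of a time, an expert state and a learner action. Let $P_\pi$ be the law of an episode. Let $H(\pi)\in[0,L]$ be the causal entropy, the expected sum of $-\ln\pi(a\mid\cdot)$ over the episode's decisions. Put $d_\pi=(d^+_\pi+d^-_\pi)/2$. Both $d_\pi^+$ and $d_\pi^-$ are images of $P_\pi$ under Markov kernels that do not depend on $\pi$.

### 3.2 Best Responses

**Definition 1.** A **soft best-response oracle of accuracy $\zeta$** takes a cost $c\in\operatorname{span}\mathcal F$. It returns
$$\pi_c=\arg\max_\pi\{H(\pi)-U(\pi,c)\},$$
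together with a linear functional $\hat U$ and a distribution $\hat d$ such that
$$|\hat U(f)-U(\pi_c,f)|\le\zeta,\qquad |\hat d(f^2)-d_{\pi_c}(f^2)|\le\zeta\qquad\text{for all }f\in\mathcal F.$$

For $c=f/\alpha$, this policy is the entropy-regularized best response to $f$ at temperature $\alpha$. The same samples provide both $\hat U$ and $\hat d$. Our algorithm has no other access to the MDP.

### 3.3 Discriminator Classes

**Definition 2.** $\mathcal F$ is **$(\epsilon,w)$-regularizable** if there are a compact convex set $\mathcal F_0\subset\mathbb R^{\mathcal X}$ and a lower semicontinuous $\Psi:\mathcal F_0\to[0,w^2]$ such that:

- $\Psi$ is $1$-strongly convex with respect to $\|\cdot\|_\infty$;
- every $f\in\mathcal F$ is within $\epsilon$ of $\mathcal F_0$ in $\|\cdot\|_\infty$.

For such a class, Follow the Regularized Leader gives average regret $O(\epsilon+w/\sqrt N)$.

We also say that $\mathcal F$ has **rate $(C,p)$**, with $C\ge1$ and $p\ge2$, if for every $k$ some online algorithm over $\mathcal F$ has regret at most $Ck^{1-1/p}$ against any $k$ losses $f\mapsto\pm f(x)$. This quantifies the no-regret assumption of Swamy et al. Let $\mathcal N(\alpha)$ denote the covering number of $\mathcal F$ in $\|\cdot\|_\infty$.

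**Lemma 1. Regularization Lemma:**

1. *Every class is $(1,0)$-regularizable.*
2. *The unit ball of an RKHS with kernel bounded by $1$ is $(0,1)$-regularizable. The convex hull of $k$ functions is $(0,\sqrt{\ln k})$-regularizable.*
3. *If $\ln\mathcal N(\alpha)\le E\alpha^{-p}$ for all $\alpha\le1$, with $E\geq 1$ and $p\ge2$, then $\mathcal F$ is $\big(\epsilon,O_p(\sqrt E\,\epsilon^{1-p/2}\ln(2/\epsilon))\big)$-regularizable for every $\epsilon\in(0,1)$.*
4. *If $\mathcal F$ has rate $(C,p)$, then part 3 applies with $E=2C^p\ln(2|\mathcal X|)$.*

The arguments are standard and are given in Sup. A.1.

## 4. From Regret to Near-Optimal Rates

### 4.1 Upper Bound

**Theorem 1.** *Let $\mathcal F$ be $(\epsilon,w)$-regularizable and let $\delta\in(0,1]$. Suppose the positive integer $n$ satisfies*
$$\delta\ \ge\ C_0\,\frac{L\,(1+\log_2n)}{n}\Big(\epsilon+\frac w{\sqrt n}\Big),$$
*where $C_0$ is an absolute constant. In each of the three games, Algorithm 1 returns a $\delta$-approximate equilibrium strategy after $n$ outer iterations and $O(n\log(4nL/\delta))$ oracle calls. In particular,*
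$$\tilde O\Big(1+\frac{L\epsilon}\delta+\Big(\frac{Lw}\delta\Big)^{2/3}\Big)$$
*calls suffice. All costs lie in $\rho\mathcal F$ with $\rho=300nL/\delta$, and an accuracy $\zeta=1/\mathrm{poly}(\rho)$ is enough.*

We prove this in Sup. A.4.

**Corollary 1.** *For fixed $p$, the following numbers of calls suffice.*

1. *For every class, $\tilde O(L/\delta)$.*
2. *Under the entropy bound of Lemma 1, $\tilde O\big(E^{1/(p+1)}(L/\delta)^{p/(p+1)}\big)$.*
3. *For a class of rate $(C,p)$, $\tilde O\big((\ln2|\mathcal X|)^{1/(p+1)}(CL/\delta)^{p/(p+1)}\big)$.*

*Proof.* For part 1, take $(\epsilon,w)=(1,0)$. For part 2, use that pair if $n\le E$, and otherwise use Lemma 1 with $\epsilon=(E/n)^{1/p}$. In both cases $\epsilon+w/\sqrt n=\tilde O((E/n)^{1/p})$, and we solve for $n$. Part 3 follows from part 4 of Lemma 1. ∎

For example, bounded Lipschitz discriminators on a cube of dimension $p\ge2$ have entropy $O_p(\alpha^{-p})$. Wasserstein matching therefore takes $\tilde O((L/\delta)^{p/(p+1)})$ calls, whatever the number of states.

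For a class of rate $(C,p)$, polynomially many episodes provide the required estimates. Running the online algorithm on random signs bounds the Rademacher average on $k$ points by $Ck^{-1/p}$. By symmetrization, contraction and bounded differences, $O_p((C/\zeta)^p+\zeta^{-2}\ln(2N/\beta))$ fresh samples of $d^\pm$ per call make all $N$ calls accurate with probability $1-\beta$.

### 4.2 Lower Bound

**Definition 3.** An **$M$-bounded dual algorithm** knows $\mathcal F$ and the expert policy, but not the dynamics. It may be randomized and may observe any number of expert demonstrations. It submits costs in $M\mathcal F$, observes at most $M$ episodes in total from the resulting soft best responses, and outputs a mixture of those responses.

**Theorem 2.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $N\le M$ be positive integers with $M\ge2$. Suppose $T\ge3$, $L=T\ln|\mathcal A|\ge C_1\ln M$, and $0<\epsilon+w/\sqrt N\le1$. There is an $(\epsilon,w)$-regularizable class, with $|\mathcal S|=\mathrm{poly}(M,T)$, such that every $M$-bounded dual algorithm making $N$ calls has*
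$$\max_{f\in\mathcal F}U(\hat\pi,f)\ \ge\ c_1\min\Big\{1,\frac L{N\ln M}\Big\}\Big(\epsilon+\frac w{\sqrt N}\Big)$$
*with probability at least $4/5$ on some deterministic MDP. This holds for both the reward and on-$Q$ games. For $p\ge 2$ and $(\epsilon,w)=(N^{-1/p},0)$, the class has rate $(O(1),p)$.*

We prove this in Sup. A.5. The hard class always has rate $(O(\sqrt N),2)$, so on it Algorithm 1 is $M$-bounded for some $M=\mathrm{poly}(N,L,1/\delta)$. Thus, up to logarithmic factors, Theorem 1 matches the lower bound when $N\ge L$. Averaged no-regret play matches it when $N\le L$.

## 5. Finding Equilibria: Second-Moment Imitation Learning

### 5.1 Preliminaries

Define the convex function $V(c)=\max_\pi\{H(\pi)-U(\pi,c)\}$, and abbreviate $P_{\pi_c}$ to $P_c$.

**Lemma 2. Soft Value Lemma:** *We have $V\ge0$, $V(0)=L$ and $U(\pi_c,c)\le L$. For all costs $c,v$ and all $u$ with $\|u\|_\infty\le1/2$,*
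$$V(v)=V(c)-U(\pi_c,v-c)+\mathrm{KL}(P_c\|P_v),\tag{1}$$
$$V(c+u)\le V(c)-U(\pi_c,u)+4d_{\pi_c}(u^2).\tag{2}$$

*Proof.* The expert gives $V\ge0$, and the uniform policy gives $V(0)=L$. Hence $U(\pi_c,c)=H(\pi_c)-V(c)\le L$.

In each game, $U(\pi,c)$ is a constant plus an expected sum of per-step costs. The soft Bellman recursion gives $\ln\pi_c(a\mid s,t)=Q^{\rm soft}_t(s,a)-V^{\rm soft}_t(s)$. Sum this along an episode of any $\pi$ and take expectations. The values telescope, leaving
$$H(\pi)-U(\pi,c)=V(c)-\mathrm{KL}(P_\pi\|P_c).\tag{3}$$
Applying (3) to the policy $\pi_c$ and the cost $v$ proves (1).

Let $Y_u$ be the difference between the averages of $u$ under the two kernels of Section 3.1, as a function of the episode. Then $\mathbb E_\pi Y_u=U(\pi,u)$ and $|Y_u|\le1$. Jensen's inequality gives $\mathbb E_\pi Y_u^2\le4d_\pi(u^2)$. By (3) and the Donsker–Varadhan inequality,
$$V(c+u)-V(c)=\max_\pi\{-\mathbb E_\pi Y_u-\mathrm{KL}(P_\pi\|P_c)\}\le\ln\mathbb E_{P_c}e^{-Y_u}.$$
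Now (2) follows from $e^z\le1+z+z^2$ for $|z|\le1$. ∎

**Lemma 3. Triangle Search Lemma:** *Let $\rho\ge1$, $\eta\in(0,1]$ and $\zeta\le\eta^2/(4096\rho^3)$. Given three costs in $\rho\mathcal F$, we can use $O(\log(2\rho/\eta))$ calls to find a queried cost $c$ in their convex hull such that $U(\pi_c,v-c)\le\eta$ for every $v$ in that hull.*

The proof is in Sup. A.2.

### 5.2 The Discriminator

Fix $n$ and $r>0$. The discriminator maintains a *proposal* $f^\circ\in\mathcal F$, which it may change after each move of an opponent. There are two kinds of move.

- **Supply** a row $a\in\mathbb R^{\mathcal X}$. Over the whole run, the supplied rows must satisfy $\sum\|a\|_1^2\le n$.
- **Refute** the proposal with a linear functional $g$. If $B$ is the matrix of rows supplied so far, $g$ must satisfy
$$g(f^\circ)\le r,\qquad g(f)\le r+\|Bf\|_2+\|f\|_\infty\quad\text{for all }f\in\mathcal F.\tag{4}$$

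**Lemma 4. Cutting-Plane Lemma:** *Let $\mathcal F$ be $(\epsilon,w)$-regularizable and let $r\ge32(\epsilon+w/\sqrt n)$. The discriminator has a strategy such that, after at least $n/4$ refutations, no $f^*\in\mathcal F$ has $g(f^*)\ge11r$ for every refutation $g$.*

A refutation can have size of order $\sqrt n$ on $\mathcal F$. The lemma, proved in Sup. A.3, nevertheless gives the margin that ordinary regret bounds give for functionals of size one.

### 5.3 `SeMIL`: Second-Moment Imitation Learning

Set
$$\Lambda=1+\lfloor\log_2n\rfloor,\quad R=\frac{300L}\delta,\quad\rho=nR,\quad\eta=\frac1{2n},\quad\zeta=\frac{\eta^2}{4096\rho^3},$$
$$\lambda=\frac{6L}n,\qquad b=18\Lambda\lambda,\qquad r=\frac\delta{12b}.$$
Let $\mathrm{par}(t)$ be $t$ with its lowest nonzero binary digit cleared. To *supply a measure* $\nu$ means to supply the row $(7\sqrt\lambda/b)\sqrt{\nu(x)}\,e_x$ for each $x$ in its support, where $e_x$ is a coordinate vector.

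**Algorithm 1** (`SeMIL`). Query $c_0=c_0^+=0$ and supply $\nu_0=\hat d_0$. Then, for $t=1,\dots,n$:

1. Let $f_t$ be the current proposal. Apply Lemma 3 to $c_{t-1}^+$, $c_{\mathrm{par}(t)}$ and $Rf_t$. Call the resulting cost $c_t$ and the oracle's answer $(\pi_t,\hat U_t,\hat d_t)$.
2. Maximize $\hat U_t(u)-4\hat d_t(u^2)$ over $u\in R\mathcal F$ with $\|u\|_\infty\le1/2$. Let $u_t$ be a maximizer and $\Delta_t\ge0$ the maximum. Set $c_t^+=c_t+u_t$.
3. Let $\nu_t$ be a nonnegative measure of least mass such that
$$\hat d_t(f^2)\le(1+1/\Lambda)\,\hat d_{\mathrm{par}(t)}(f^2)+\nu_t(f^2)+3\zeta\quad\text{for all }f\in\mathcal F.\tag{5}$$
4. Call the round *quiet* if $\Delta_t\le\lambda$ and $|\nu_t|\le4\Lambda^2\lambda$. If it is quiet, refute $f_t$ with $\hat U_t/b$.
5. Supply $\nu_t$.

Return the mixture of $\pi_1,\dots,\pi_n$ whose weights $q$ minimize $\max_{f\in\mathcal F}\sum_tq_t\hat U_t(f)$.

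The three vertices in step 1 have separate roles. The first retains the preceding descent. The second keeps the policy close to an earlier one. The third forces the policy to match the proposed moment.

## 6. Discussion

### 6.1 What the Bounds Count

We count best responses and make no running-time claim for the discriminator, which integrates a log-concave density. The best responses are assumed exact, although their moments are only estimated. The output is a mixture, whereas the dual procedure of Swamy et al. returns a single regularized policy.

Theorem 2 concerns worst-case classes and dual algorithms in the reward and on-$Q$ games. It does not constrain methods that copy expert actions directly.

### 6.2 Takeaways

Up to logarithms, the optimal error after $N$ best responses is the regret bound $\epsilon+w/\sqrt N$ multiplied by $\min\{1,L/N\}$. The number of calls is independent of the horizon for the off-$Q$ game. For the other two games, the factor $T^{p/(p+1)}$ is unavoidable at small $\delta$. On-policy matching therefore needs more best responses than off-policy matching, in addition to the harder best responses noted by Swamy et al.

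# Supplementary Material

## A. Proofs

We use the minimax theorem and three standard facts. Here $\mathsf G$ denotes standard Gaussian measure.

- **(F1)** Nonzero linear functionals of a random vector with log-concave density have log-concave densities. A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$, and has mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007, Section 5).
- **(F2)** The $\mathsf G$-measure of an intersection of origin-symmetric slabs is at least the product of their measures (Šidák, 1967).
- **(F3)** If $\Sigma=-\Sigma$, then $\mathsf G(\Sigma+v)=e^{-\|v\|_2^2/2}\int_\Sigma\cosh\langle v,y\rangle\,d\mathsf G(y)\ge e^{-\|v\|_2^2/2}\,\mathsf G(\Sigma)$.

### A.1 Proof of Regularization Lemma

For part 1, take $\mathcal F_0=\{0\}$. For an RKHS ball, take half the squared RKHS norm, noting that this norm dominates $\|\cdot\|_\infty$.

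Next consider finitely many finite sets $B_j$ of functions bounded by $r_j>0$, with $\ln|B_j|\le h_j$ and $h_j>0$. Put $W=\sum_jr_j\sqrt{h_j}$ and $\beta_j=Wr_j/\sqrt{h_j}$. On $\mathcal F_0=\sum_j\operatorname{conv}B_j$, define
$$\Psi(f)=\min\Big\{\sum_j\beta_j\mathrm{KL}(q_j\|\mathrm{unif}):\ q_j\in\Delta(B_j),\ \sum_j\mathbb E_{u\sim q_j}u=f\Big\}.$$
This function is lower semicontinuous and takes values in $[0,W^2]$. Since $\sum_jr_j^2/\beta_j=1$, any representations $q,q'$ of $f,f'$ satisfy
$$\|f-f'\|_\infty^2\le\Big(\sum_jr_j\|q_j-q_j'\|_1\Big)^2\le\sum_j\beta_j\|q_j-q'_j\|_1^2.$$
Relative entropy is $1$-strongly convex in $\ell_1$, so $\Psi$ is $1$-strongly convex in $\|\cdot\|_\infty$. Using a single set completes part 2.

For part 3, take minimal $2^{-j}$-nets for $1\le j\le\lceil\log_2(1/\epsilon)\rceil$, and take $\{0\}$ at level $0$. Let $B_j$ contain those differences between level-$j$ and level-$(j-1)$ points that have norm at most $r_j=3\cdot2^{-j}$. We may take $h_j=2E\,2^{jp}$. By telescoping, $\mathcal F_0$ is within $\epsilon$ of every $f\in\mathcal F$, and $W$ has the stated size.

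For part 4, we may assume the online algorithm is deterministic, by replacing each play with its mean. Let $k=\lceil(C/\alpha)^p\rceil$ and fix $f\in\mathcal F$. In each round, choose the loss on which the current play $f_t$ exceeds $f$ by $\|f_t-f\|_\infty$. The regret bound forces some $f_t$ to be within $\alpha$ of $f$. Over all loss sequences there are at most $(2|\mathcal X|)^k$ possible plays, so these form a cover of the required size. ∎

### A.2 Proof of Triangle Search Lemma

Parametrize the hull by the two-dimensional simplex of weights. Maintain a polygon, initially the whole simplex, and query the cost $c$ at its centroid. Stop if $\hat U(v-c)\le\eta/2$ throughout the original hull. Otherwise retain the part of the polygon where $\hat U(v-c)\ge0$. This is a nontrivial cut through the centroid, so by (F1) it removes at least a fraction $1/e$ of the area.

Put $\xi=\eta^2/(1024\rho^2)$. Since $v-c\in2\rho\mathcal F$, the error in $\hat U(v-c)$ is at most $2\rho\zeta\le\xi/2\le\eta/4$. The output is therefore correct if we stop.

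If we do not stop, some $v$ has $U(\pi_c,v-c)\ge\eta/4$. Apply (2) to $u=s(v-c)$ with $s=\eta/(128\rho^2)$. This step stays in the hull and lowers $V$ by at least $s\eta/4-16\rho^2s^2=\xi$. Let $c^*$ minimize $V$ over the hull. By (1),
$$U(\pi_c,c^*-c)\ge V(c)-V(c^*)\ge\xi.$$

Let $\sigma=\xi/(8\rho)$. For any $v$ in the hull, the point $c'=c^*+\sigma(v-c^*)$ satisfies $U(\pi_c,c'-c)\ge\xi-4\rho\sigma=\xi/2$, so it survives the cut. A fixed copy of the simplex with relative area $\sigma^2$ thus survives every cut. Hence there are $O(\log(1/\sigma))$ cuts. ∎

### A.3 Proof of Cutting-Plane Lemma

Divide all functions in $\mathcal F$ and $\mathcal F_0$ by $r$, and replace $\Psi$ by $f\mapsto\Psi(rf)/r^2$. We may then assume $r=1$, $\epsilon\le1/32$ and $w^2\le n/1024$.

**The potential.** The discriminator keeps a matrix $A$ with $k$ rows, which include all supplied rows, and a polyhedron $\mathcal P\subseteq\mathbb R^k$. Define
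$$\Phi(x)=\min_{f\in\mathcal F_0}\Big\{\tfrac12\|x-Af\|_2^2+50\Psi(f)\Big\},\qquad q(x)=(2\pi)^{-k/2}e^{-\Phi(x)}\mathbf 1_{\mathcal P}(x),\qquad Z=\int q.$$
The function $\Phi$ is convex, so $q$ is log-concave. It is integrable because $\mathcal F_0$ is bounded. Let $f_x$ be the unique minimizer defining $\Phi(x)$. Let $\bar x$ and $\bar f$ be the means of $x$ and $f_x$ under $q/Z$. Initially $k=0$ and $0<Z\le1$.

**Appending a row.** Append $a$ to $A$ and replace $\mathcal P$ by $\mathcal P\times\mathbb R$. Write $x'$ for the new coordinate and $y=x'-\langle a,f_x\rangle$. Strong convexity bounds the old objective at $f$ below by $\Phi(x)+25\|f-f_x\|_\infty^2$. Also, $|\langle a,f-f_x\rangle|\le\|a\|_1\|f-f_x\|_\infty$. Minimizing over the scalar $\langle a,f-f_x\rangle$ gives the left inequality below, and choosing $f=f_x$ gives the right:
$$\Phi(x)+\frac{y^2}{2(1+\|a\|_1^2/50)}\le\Phi^+(x,x')\le\Phi(x)+\frac{y^2}2.\tag{6}$$
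Integrating over $x'$ gives
$$Z\le Z^+\le Z\sqrt{1+\|a\|_1^2/50}\le Ze^{\|a\|_1^2/100}.\tag{7}$$

**Making a cut.** A *cut* is a pair $(h,a)$ with $\|h\|_2\le1$ and $\|a\|_1\le1$. Set $\bar z=\langle h,\bar x\rangle+\langle a,\bar f\rangle$. To make the cut, append $a$ and then intersect the polyhedron with $\{Y\ge\bar z\}$, where $Y=\langle h,x\rangle+x'$.

We claim that a cut leaves $Z$ positive and multiplies it by at most $e^{-0.3}$. Before the intersection, let $m$ and $s$ be the mean and standard deviation of $Y$ under $q^+/Z^+$. By (6), $q^+(x,x')\ge q(x)\varphi(y)$, where $\varphi$ is the standard normal density. So $q^+/Z^+$ is a mixture with a component of weight $\omega=Z/Z^+\ge1/1.01$ under which $Y$ has mean $\bar z$.

The law of total variance gives $(1-\omega)s^2\ge\omega(\bar z-m)^2$, and hence $|\bar z-m|\le s/10$. By (F1), each side of $\bar z$ has probability at least $1/e-0.1$. The claim follows from $1.01(1.1-1/e)<e^{-0.3}$.

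After $K$ cuts, and any permitted supply of rows, we therefore have
$$\ln Z\le0.01n-0.3K.\tag{8}$$

**Few cuts can be valid.** Call a cut *valid for $f^*$* if, when it is made,
$$\langle h,Af^*\rangle+\langle a,f^*\rangle\ge\bar z+4.$$
Suppose all $K$ cuts are valid for some $f^*\in\mathcal F$. Their normal vectors $v_i$, padded with zeros to the current dimension, have length at most $\sqrt2$. Let
$$\Sigma=\{y:|\langle v_i,y\rangle|\le4\text{ for all }i\}.$$
Validity gives $Af^*+\Sigma\subseteq\mathcal P$, and (F2) gives $\mathsf G(\Sigma)\ge e^{-0.01K}$.

Choose $f_0\in\mathcal F_0$ within $\epsilon$ of $f^*$. Then $\|A(f^*-f_0)\|_2^2\le\epsilon^2(n+K)$. Using $f_0$ in the definition of $\Phi$, and then (F3),
$$\ln Z\ge-50w^2-\tfrac12\epsilon^2(n+K)-0.01K\ge-0.05n-0.011K.$$
Together with (8), this gives $K<n/4$.

**The strategy.** Append each supplied row when it arrives. To choose a proposal, minimize
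$$D(f)=\|Af-\bar x\|_2+\|f-\bar f\|_\infty$$
over $\mathcal F$. If the minimum exceeds $4$, the minimax theorem gives a cut that is valid for every $f\in\mathcal F$. Make that cut and try again. Otherwise propose a minimizer $f^\circ$. As soon as $\lceil n/4\rceil$ cuts have been made in total, stop updating and propose $0$ thereafter.

Suppose $g$ refutes $f^\circ$ before updating stops. Since $\|Bf\|_2\le\|Af\|_2$, condition (4) and the minimax theorem give a cut $(h,a)$ such that
$$|g(f)-\langle h,Af\rangle-\langle a,f\rangle|\le1\quad\text{for all }f\in\mathcal F.$$
The absolute value uses the symmetry of $\mathcal F$. Make this cut. Because $D(f^\circ)\le4$, we have $\bar z\le g(f^\circ)+5\le6$. The cut is therefore valid for every $f^*\in\mathcal F$ with $g(f^*)\ge11$.

After at least $n/4$ refutations, $\lceil n/4\rceil$ cuts have been made. If some $f^*\in\mathcal F$ had $g(f^*)\ge11$ for every refutation, all these cuts would be valid for it. This contradicts $K<n/4$. ∎

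### A.4 Proof of Theorem 1

Take $C_0=41472=32\cdot12\cdot108$, so that $r\ge32(\epsilon+w/\sqrt n)$. By induction, the triangle in round $t$ lies in $tR\mathcal F\subseteq\rho\mathcal F$. Lemma 3 then gives the stated number of calls. We will use $L\ge\ln2>1/2$.

By Lemma 3 and (1), every $v$ in the $t$-th triangle satisfies
$$V(c_t)+\mathrm{KL}(P_{c_t}\|P_v)\le V(v)+\eta.\tag{9}$$

**Most descent steps are small.** Estimation changes the objective in step 2 by at most $(R+4R^2)\zeta\le\eta$. By (2) and (9),
$$V(c_t^+)\le V(c_t)-\Delta_t+\eta,\qquad V(c_t)\le V(c_{t-1}^+)+\eta.\tag{10}$$
Since $V(0)=L$ and $V\ge0$, summing gives $\sum_t\Delta_t\le L+1\le3L$. Fewer than $n/2$ rounds have $\Delta_t>\lambda$.

**The supplied measures have small total mass.** By (10), the sequence $W_t=V(c_t)-2\eta t$ is nonincreasing, and $W_0-W_n\le3L$. Fix $t$ and put $s=\mathrm{par}(t)$. Inequality (9) gives $\mathrm{KL}(P_{c_t}\|P_{c_s})\le W_s-W_t$.

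Pointwise on episodes,
$$P_{c_t}\le(1+1/\Lambda)P_{c_s}+(1+\Lambda)\big(\sqrt{P_{c_t}}-\sqrt{P_{c_s}}\big)^2.$$
Apply the kernel that sends $P_\pi$ to $d_\pi$. The image of the last term is feasible in (5), with $3\zeta$ covering the estimation errors. Since $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$, we obtain
$$|\nu_t|\le(1+\Lambda)(W_{\mathrm{par}(t)}-W_t).$$

Group the rounds by their lowest nonzero binary digit. There are $\Lambda$ groups, and within each group the intervals $(\mathrm{par}(t),t]$ are disjoint. Hence
$$\sum_{t=1}^n|\nu_t|\le3L\Lambda(1+\Lambda)\le6L\Lambda^2.$$
Fewer than $n/4$ rounds have $|\nu_t|>4\Lambda^2\lambda$. Thus more than $n/4$ rounds are quiet.

Let $\mu_t=\nu_0+\dots+\nu_t$, so that $|\mu_n|\le8L\Lambda^2$. The supplied rows satisfy
$$\sum\|a\|_1^2=\frac{49\lambda}{b^2}|\mu_n|\le\frac{392}{324}\cdot\frac n6\le n,$$
as Lemma 4 requires.

**Quiet rounds give legal refutations.** First, Lemmas 2 and 3 give $R\,U(\pi_t,f_t)\le U(\pi_t,c_t)+\eta\le2L$. Therefore
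$$\hat U_t(f_t)\le\delta/150+\zeta\le\delta/12=br.$$

Now let round $t$ be quiet and let $f\in\mathcal F$. In step 2, consider $u=\sigma f$ with
$$\sigma=\min\Big\{R,\ \frac1{2\|f\|_\infty},\ \frac12\sqrt{\frac\lambda{\hat d_t(f^2)}}\Big\},$$
where division by zero gives $+\infty$. Then $\sigma\hat U_t(f)\le\Delta_t+4\sigma^2\hat d_t(f^2)\le2\lambda$, so
$$\hat U_t(f)\le\frac{2\lambda}R+4\lambda\|f\|_\infty+4\sqrt{\lambda\,\hat d_t(f^2)}.\tag{11}$$

The chain $t,\mathrm{par}(t),\dots,0$ has at most $\Lambda$ links. Iterating (5) along it, and using $(1+1/\Lambda)^\Lambda\le e$, gives
$$\hat d_t(f^2)\le e\big(\mu_t(f^2)+3\Lambda\zeta\big)\le e\big(\mu_{t-1}(f^2)+4\Lambda^2\lambda\|f\|_\infty^2+3\Lambda\zeta\big).$$
Substitute this into (11). Our parameters make both $2\lambda/R$ and $4\sqrt{3e\Lambda\lambda\zeta}$ at most $\delta/25$. Also, $4\sqrt e\le7$ and $4+8\sqrt e\le18$. It follows that
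$$\hat U_t(f)\le\frac\delta{12}+7\sqrt{\lambda\,\mu_{t-1}(f^2)}+18\Lambda\lambda\|f\|_\infty=b\big(r+\|Bf\|_2+\|f\|_\infty\big).$$
So $\hat U_t/b$ satisfies (4).

**Conclusion.** By Lemma 4, every $f\in\mathcal F$ has $\min_t\hat U_t(f)<11br=11\delta/12$. By the minimax theorem, the returned weights satisfy $\max_f\sum_tq_t\hat U_t(f)\le11\delta/12$. The true payoff of the mixture is at most $11\delta/12+\zeta\le\delta$. ∎

### A.5 Proof of Theorem 2

We build an MDP whose options each introduce one hidden coordinate, and in which each call reveals at most one new option. Set
$$T_1=\lfloor T/3\rfloor,\quad T_2=T-T_1,\quad\Gamma=300M^2,\quad K=\min\Big\{N,\Big\lfloor\frac{T_1\ln|\mathcal A|}{2\ln\Gamma}\Big\rfloor\Big\},$$
$$\ell=\lceil N/K\rceil,\quad m=K(\ell+1),\quad D=11Mm^3,\quad\gamma=\max\{\epsilon,w/\sqrt{2N}\}\le1.$$
For large $C_1$, we have $K\ge1$ and $K=\Omega(\min\{N,L/\ln M\})$. Also, $N+1\le m\le3N$ and $\ell\le2N/K$.

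**The class.** For each vector $z=(e_i/\ell+e_j-e_{j'})/3\in\mathbb R^D$, include an absorbing state $s_z$. For $\theta\in\mathbb R^D$, define
$$f_\theta(s_z,a)=\langle\theta,z\rangle\,\mathbf 1\{a\ne a_1\},$$
and let $f_\theta$ vanish on all other states. Take
$$\mathcal F=\{f_\theta:\|\theta\|_\infty\le\gamma,\ \|\theta\|_1\le\gamma m\}.$$

The map $\theta\mapsto f_\theta$ is injective, and $\|f_\theta\|_\infty\le\|\theta\|_\infty$. Taking $\mathcal F_0=\{0\}$ shows that $\mathcal F$ is $(\gamma,0)$-regularizable. Taking $\mathcal F_0=\mathcal F$ and $\Psi(f_\theta)=\|\theta\|_2^2/2$ shows that it is $(0,\gamma\sqrt{m/2})$-regularizable. By the choice of $\gamma$, one of these makes it $(\epsilon,w)$-regularizable.

These two descriptions also give regret $O(\gamma\min\{k,\sqrt{Nk}\})$ over $k$ rounds. This is $O(k^{1-1/p})$ when $\gamma=N^{-1/p}$.

**The MDP.** Choose $m$ distinct coordinate vectors uniformly at random. Label them $e_{k,j}$, for stages $1\le k\le K$ and positions $0\le j\le\ell$. Define the *options*
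$$z_{k,0}=\frac{e_{k,0}}{3\ell},\qquad z_{k,j}=z_{k,0}+\frac{e_{k,j}-e_{k,j-1}}3\quad(j\ge1).$$
Number both the hidden coordinates and the options from $1$ to $m$ lexicographically. The first $t$ options involve only the first $t$ hidden coordinates.

The first $T_1$ actions select a leaf of an $|\mathcal A|$-ary tree, and each leaf is the absorbing state of some option. Assign $\Gamma^{2(K-k)+1}$ leaves to $z_{k,0}$, and $\Gamma^{2(K-k)}$ leaves to each other option of stage $k$. This uses at most $m\Gamma^{2K-1}\le|\mathcal A|^{T_1}$ leaves. Give the remaining leaves to option $1$.

Assign leaves in consecutive intervals, starting with option $1$. At each depth, merge the nodes whose leaves all belong to the same option. At most $2m$ nodes per depth remain, so $|\mathcal S|=\mathrm{poly}(M,T)$.

The expert always plays $a_1$. Hence $U_1=U_3$, and demonstrations reveal only the first hidden coordinate.

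**Best responses.** Since the dynamics are deterministic, the soft best response to $f_\theta$ weights each trajectory by $\exp(-\frac1T\sum_tf_\theta(s_t,a_t))$. Call $y=\langle\theta,z\rangle$ the *price* of option $z$. The option's probability is proportional to its number of leaves times
$$G(y)=\big(1+(|\mathcal A|-1)e^{-y/T}\big)^{T_2}.$$
The function $\ln G$ is decreasing and $1$-Lipschitz. At $s_z$, the policy deviates from $a_1$ with probability $\beta(y)$, where $G(y)=(1-\beta(y))^{-T_2}$.

Number the calls $t=2,\dots,N+1$. Say that call $t$ is *good* if its parameter $\theta$ has magnitude at most $1$ on the hidden coordinates $t,\dots,m$.

**A good call hides all later options.** Let option $t$ be $(k,j)$, and write $\theta_{k,i}=\langle\theta,e_{k,i}\rangle$. Some option of stage $k$ has price at most $1$. Indeed, if $j=0$ or $\theta_{k,0}\le0$, then $z_{k,0}$ does. Otherwise the claim follows from
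$$\sum_{i=1}^j\langle\theta,z_{k,i}\rangle=\frac{(j/\ell-1)\theta_{k,0}+\theta_{k,j}}3\le\frac13.$$

An option in a later stage has price at least $-1$, and at most $1/\Gamma$ times as many leaves as this option. Its probability is therefore at most $e^2/\Gamma$. An option $(k,i)$ with $i>j$ has price at least $\langle\theta,z_{k,0}\rangle-1$, and at most $1/\Gamma$ times as many leaves as $z_{k,0}$. Its probability is at most $e/\Gamma$. Thus
$$\Pr(\text{an episode reaches an option after }t)\le e^2m/\Gamma.\tag{12}$$

**A good call does not match the expert.** The option of price at most $1$ has $G\ge|\mathcal A|^{T_2}/e$ and $\beta\ge1/(1+e)>1/4$. Options with $\beta<1/4$ have total weight at most
$$|\mathcal A|^{T_1}(4/3)^{T_2}\le|\mathcal A|^{T_1+T_2/2}\le|\mathcal A|^{T_2}.$$
So the policy reaches an option with $\beta\ge1/4$ with probability at least $1/(1+e)>1/4$.

Let $\theta^*$ equal $\gamma$ on the hidden coordinates and $0$ elsewhere. Then $f_{\theta^*}\in\mathcal F$, and every option has price $\gamma/(3\ell)$ under $\theta^*$. The response $\pi$ to any good call therefore satisfies
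$$U(\pi,f_{\theta^*})\ge\frac{T_2}T\cdot\frac1{16}\cdot\frac\gamma{3\ell}\ge\frac{\gamma K}{144N}.\tag{13}$$

**All calls are likely to be good.** Consider an ideal experiment in which every episode from call $t$ is drawn conditionally on reaching one of the first $t$ options. This conditional law depends only on the submitted cost and the first $t$ hidden coordinates. Given the first $t-1$ hidden coordinates, the cost submitted at call $t$ is therefore independent of the others.

That cost has $\|\theta\|_1\le Mm$, so at most $Mm$ of its coordinates exceed $1$ in magnitude. By a union bound, some call in the ideal experiment is not good with probability at most $Nm\cdot Mm/(D-m)\le0.1$.

Couple the real and ideal experiments one episode at a time. By (12), the probability that they first differ on an episode from a good call is at most $Me^2m/\Gamma<0.08$. Hence, with probability at least $4/5$, every real call is good. On this event, (13) holds for every mixture of the responses.

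Averaging over the hidden coordinates gives a fixed MDP on which this event has probability at least $4/5$. The theorem follows from $\gamma\ge(\epsilon+w/\sqrt N)/3$ and $K=\Omega(\min\{N,L/\ln M\})$. ∎
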